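# The optimal breakdown point of Poisson regression, attained in polynomial time for smooth sub-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Poisson regression with log link and covariates that give no mass to hyperplanes. If the error must stay bounded uniformly over the models with $P(y>0)\ge q$, we show that the largest possible breakdown point is $q/(1+q)$. For lists of $L$ fits it is $Lq/(1+Lq)$. Under mild conditions, unweighted M-estimators with bounded loss reach only $o(q)$ as $q\to0$. For sub-Gaussian covariates with bounded Fisher information, and $q$ bounded below, we attain the optimal values in polynomial time. The resulting point estimator is fully efficient at the Poisson model and allows unknown overdispersion satisfying moment bounds. Once the sample size exceeds a power of the dimension, its contamination error is dimension free and almost linear in the fraction of outliers. The degrees of the polynomials depend on the constants in the assumptions.

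*Keywords:* Breakdown point; Poisson regression; Overdispersion; Sums of squares

## 1. Introduction

In linear regression the best possible breakdown point is known, and so are estimators that reach it. The theory for Poisson regression is less complete. Künsch et al. (1989) and Cantoni and Ronchetti (2001) proposed estimators with bounded influence. Müller and Neykov (2003) obtained breakdown bounds for trimmed likelihood estimators. Valdora and Yohai (2014) introduced MT-estimators, which apply a bounded loss to transformed responses. Their lower bound for the breakdown point is small when zeros are frequent, which they explain by the effect of false zeros. Their subsampling algorithm takes time exponential in the number $p$ of coefficients. Bounds with a similar dependence on the zeros appear in Valdora and Agostinelli (2023) and Valdora and Yohai (2026). Polynomial-time estimators were given by Prasad et al. (2020) and Awasthi et al. (2022). The latter cover Poisson regression with outlying covariates, but need a sufficiently small contamination fraction, bounded coefficients and a known covariance matrix.

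In this paper we determine how much contamination can be tolerated, and show that this amount can be tolerated in polynomial time for a nonparametric class of covariates. Davies and Gather (2005) pointed out that, without equivariance, the usual breakdown point can be pushed to one by shrinkage. We therefore require the error to be bounded uniformly in the parameter, which is what equivariance provides in linear regression. Over the models with $P(y>0)\ge q$, and for covariates with no mass on hyperplanes, the optimum is then $q/(1+q)$. The obstruction comes from false positive counts, since any number of false zeros can be tolerated. The MT-estimator has breakdown point $O(q^2)$.

The value of the optimum follows from elementary arguments. The main work is to attain it in polynomial time, with an error that does not grow with $p$. We do this for all sub-Gaussian covariates with bounded Fisher information, when $q$ is bounded below and $n$ exceeds a power of $p$.

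We build on the sum-of-squares approach to list-decodable regression of Karmalkar et al. (2019) and Raghavendra and Yau (2020), developed further by Bakshi and Kothari (2021) and Ivkov and Kothari (2022). It needs an algebraic certificate that few covariate vectors lie in any thin slab. To our knowledge, certificates of polynomial size were available essentially only for affine images of spherical laws. Bakshi et al. (2024) gave quasi-polynomial ones for bounded product laws and some others. We obtain polynomial certificates for our whole class by combining an integration by parts with the moment theorem of Diakonikolas et al. (2025).

In Section 2 we define the estimators. Sections 3 and 4 give their error bounds and asymptotic distribution. Section 5 treats the breakdown point, Section 6 the computation, and Section 7 concludes. All proofs are in Appendix A.

## 2. Proposed estimators

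### 2.1. The model

Let $x=(1,z')'\in\mathbb R^p$ with $p\ge2$. Write $\beta=(a,\theta')'$, where $a$ is the intercept and $\theta$ is the vector of slopes. We assume that
$$y\mid x,U\sim\text{Poisson}\big(Ue^{\beta_0'x}\big),\tag{1}$$
where $U\ge0$ is unobserved and independent of $x$. The laws of $z$ and $U$ are unknown. Poisson regression is the case $U=1$. Other choices give negative binomial, Poisson-lognormal and zero-inflated regression. We put $q=P(y>0)$.

An *$\varepsilon$-contaminated sample* of size $n$ contains $n_0=\lceil(1-\varepsilon)n\rceil$ independent observations from (1), which we call clean. The other observations, and the order of the sample, are arbitrary and may depend on the clean ones. Let $N$ be the number of observations with $y_i>0$.

### 2.2. Selection of a list

Fix $L\ge1$ and a set $\mathcal B\subset\mathbb R^p$ of candidates. Let $h=\lfloor N/(L+1)\rfloor+1$, and discard the zero counts. Choose $\tilde\beta_1\in\mathcal B$ to minimize the $h$-th smallest value of $|\log y_i-\beta'x_i|$, and delete the $h$ observations with the smallest values. Repeat this on the remaining observations to obtain $\tilde\beta_2,\dots,\tilde\beta_L$. If a step is impossible, the remaining fits are set to zero.

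For $L=1$ and $\mathcal B=\mathbb R^p$ this is the least median of squares estimator of Rousseeuw (1984), applied to the logarithms of the positive counts. Christmann (1994) used it with transformed binomial responses.

### 2.3. A candidate set of polynomial size

For polynomials $F$ and $G$, write $F\preceq G$ if $G-F$ is a sum of squares of polynomials. Let $\mathcal S_j$ be the set of sums of squares of degree at most $2j$. Given an integer $K\ge1$ and an odd integer $d\ge3$, put
$$k=80K^2,\qquad \alpha=(4K(L+1))^{-2}.$$
For each of the $N^2$ ordered pairs $e=(i,j)$ of observations with positive counts, define
$$\xi_e=z_i-z_j,\qquad r_e(\theta)=\log(y_i/y_j)-\theta'\xi_e .$$

Given weights $\omega_e\in[0,1]$, we look for linear functionals $\tilde E$ and $\tilde E_e$ on the polynomials in $\theta$ of degree at most $2d$, with $\tilde E1=1$, such that
$$0\le\tilde E_eG\le\tilde EG,\qquad \sum_e\omega_e\tilde E_eG\ge\alpha N^2\,\tilde EG\qquad(G\in\mathcal S_d),\tag{2}$$
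$$\tilde E_e(r_e^2G)\le k^2\,\tilde EG\qquad(G\in\mathcal S_{d-1}).\tag{3}$$
These are linear matrix inequalities. One may think of $\tilde E$ as an expectation over fits $\theta$, and of $\tilde E_e$ as its restriction to the fits that use the pair $e$.

We grow a tree of depth $1/\alpha$ whose root has $\omega\equiv1$. At each node we look for a solution of (2)–(3), and abandon the node if none is found. Otherwise we record the slope $\tilde E\theta$. Then, for each product $F$ of at most $d$ factors $r_e^2$ with $\tilde EF>0$, including $F=1$, we create a child with weights
$$\omega_e\big(1-\tilde E_eF/\tilde EF\big).\tag{4}$$
Reweighting such functionals by products of squares goes back to Barak et al. (2015).

The set $\mathcal B$ consists of the vectors $(\log y_i-\theta'z_i,\theta')'$, where $\theta$ is a recorded slope and $y_i>0$. The *initial list* is obtained by applying Section 2.2 to this set.

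### 2.4. The final estimator

Take $L=1$, an integer $m\ge1$ and positive constants $A,\rho,s$. Define the bounded score
$$\psi(y,\eta)=\big[e^{-s}-(1-se^{-\eta})^y\big]\,I(\eta\ge\log s),$$
with $0^0=1$. We proceed in three steps.

1. Choose $w\in[0,1]^n$ to maximize $\sum_iw_i$, to within 1, subject to
$$n^{-1}\sum_iw_i(v'x_i)^{2m}\preceq A\|v\|^{2m}$$
as polynomials in $v$. This is a version of the covariate filtering of Pensia et al. (2020).

2. Let $g_n(\beta)=n^{-1}\sum_iw_i\psi(y_i,\beta'x_i)x_i$. Starting at $\tilde\beta_1$, apply $n^2$ times the map $\beta\mapsto\Pi(\beta+g_n(\beta)/n)$, where $\Pi$ is the projection on the ball $\mathcal C$ with center $\tilde\beta_1$ and radius $\rho$. Call the result $\bar\beta$.

3. Take one Newton step for the Poisson likelihood from $\bar\beta$. If it exists and has length at most $(\log n)^2/\sqrt n$, call its endpoint $\hat\beta$. Otherwise put $\hat\beta=\bar\beta$.

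## 3. Error bounds under contamination

We use the following assumptions.

**A1** $EU\le K$ and $E[\,|\log U|\,I(U>0)]\le K$.

**A2** $(E|u'z|^j)^{1/j}\le K\sqrt j\,\|u\|$ for all $u$ and all $j\ge1$.

**A3** $z$ has a weakly differentiable density $f$, whose score $S=-\nabla f/f$ satisfies $E(u'S)^2\le K^2\|u\|^2$ for all $u$.

**A4** $q\ge1/K$.

Assumptions A2 and A3 hold, with $K$ independent of $p$, in the following cases with bounded mean:

- densities $e^{-V}$ whose Hessian $\nabla^2V$ has eigenvalues bounded above and away from zero;
- independent sub-Gaussian coordinates with bounded Fisher information;
- any sub-Gaussian vector plus independent spherical normal noise of fixed variance.

**Theorem 1.** *For every $K$ and $L$ there is an odd $d$ with the following property. For each $\gamma>0$ there is $C=C(K,L,\gamma)$ such that, if A1–A4 hold and*
$$\varepsilon\le\frac{Lq}{1+Lq}-\gamma,\tag{5}$$
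*then with probability at least $1-Cp^d/n$ the initial list satisfies*
$$\min_{l\le L}\|\tilde\beta_l-\beta_0\|\le C$$
*for every choice of the outliers.*

Neither $C$ nor $d$ depends on $p$ or $\beta_0$. The degree $d$ does not depend on $\gamma$, so a single algorithm works all the way up to the threshold.

**Theorem 2.** *For every $K$ and $m$ there are constants $A,\rho,s$ with the following property. Assume A1–A4 and (5) with $L=1$. Then with probability at least $1-Cp^{d+2m}/n$, for every choice of the outliers,*
$$\|\hat\beta-\beta^*\|\le C\Big(\varepsilon^{1-1/(2m)}+\sqrt{p/n}\,(\log n)^2\Big),$$
*where $C=C(K,m,\gamma)$. Here $\beta^*$ is a nonrandom vector with the same slopes as $\beta_0$ and $\|\beta^*-\beta_0\|\le C$. If $U=1$, then $\beta^*=\beta_0$.*

**Remark 1.** The initial list depends only on the positive counts, so adding zeros does not change it.

**Remark 2.** The proof of Theorem 1 uses the model only through Lemma 1(a). It therefore applies to linear regression with $E|y-\beta_0'x|\le K$, if $\log y$ is replaced by $y$ and no observation is discarded. The threshold is then $L/(L+1)$, which is $1/2$ for a single fit.

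## 4. Asymptotic normality

At the uncontaminated Poisson model, the estimator has the limit distribution of maximum likelihood.

**Theorem 3.** *Assume A2–A4, $U=1$ and $\varepsilon=0$, and take the constants of Theorem 2. If the model is fixed and $n\to\infty$, then*
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{\mathcal D}\mathcal N\Big(0,\big[E(e^{\beta_0'x}xx')\big]^{-1}\Big).$$

## 5. Asymptotic breakdown point

In this section the law of $z$ is fixed and satisfies the following condition.

**B1** $P(v'x=0)=0$ for every $v\ne0$.

For $0<q<1$, let $\mathcal M_q$ be the class of Poisson models with $P(y>0)\ge q$. Let $T=(T_n)$ be a sequence of estimators, each returning a list of $L$ vectors. We define its *uniform breakdown point* $\varepsilon^*(T,q)$ as the supremum of the $\varepsilon$ for which there is $B<\infty$ with
$$\sup_{\mathcal M_q}P\Big(\min_l\|T_{n,l}-\beta_0\|>B\ \text{ for some choice of the outliers}\Big)\to0 .$$

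**Theorem 4.** *Assume B1.*

*(i) Every estimator returning $L$ vectors has $\varepsilon^*(T,q)\le Lq/(1+Lq)$.*

*(ii) The rule of Section 2.2 with $\mathcal B=\mathbb R^p$ attains this bound for all $q$ simultaneously.*

*(iii) Under A2 and A3, the initial list attains it for all $q\ge1/K$, and so does $\hat\beta$ when $L=1$.*

*These statements remain true if $\mathcal M_q$ is enlarged to all models (1) that satisfy A1 and $P(y>0)\ge q$.*

We now consider M-estimators, which minimize $\sum_i\ell(y_i,\beta'x_i)$ to within 1. Let $M(\eta_0,\eta)=E\ell(y,\eta)$ when $y\sim\text{Poisson}(e^{\eta_0})$. We assume the following.

**C1** $0\le\ell\le1$, and each $\ell(y,\cdot)$ is continuous and has a limit at $-\infty$.

**C2** $\inf_{|\eta-\eta_0|\ge r}M(\eta_0,\eta)>M(\eta_0,\eta_0)$ for all $\eta_0$ and all $r>0$.

**Theorem 5.** *Under B1, C1 and C2, the M-estimator has $\varepsilon^*(T,q)=o(q)$ as $q\to0$. If also $\ell(1,\eta)-\ell(1,-\infty)=O(e^\eta)$ as $\eta\to-\infty$, then $\varepsilon^*(T,q)=O(q^2)$.*

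Thus none of these estimators stays within a constant factor of the optimum. The proof uses a single model in $\mathcal M_q$, so this loss is not caused by the uniformity in our definition. The bound $O(q^2)$ applies to the unweighted MT-estimator with the square root transformation, under the assumptions and with the loss (13) of Valdora and Yohai (2014).

## 6. Computational method

We count real arithmetic operations, comparisons and evaluations of $\exp$, $\log$ and square roots. Put $\Gamma=2+\max_i(\|x_i\|+\log(1+y_i))$.

**Theorem 6.** *Let $p\le n$. The initial list and $\hat\beta$ can be computed with at most $n^C\log\Gamma$ operations, where $C=C(K,L,m)$. Theorems 1–3 and 4(iii) hold for the computed values.*

## 7. Conclusions

For covariates with no mass on hyperplanes, the optimal uniform breakdown point of Poisson regression is $q/(1+q)$. It is reached when the false positive counts become as numerous as the true ones. Under A1–A4 this value is compatible with polynomial running time, a dimension-free contamination error and full efficiency at the Poisson model.

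The algorithm establishes what is possible and is not a practical proposal. Its exponent, and the power of $p$ required of the sample size, are large and grow with $K$. The assumptions also exclude dummy covariates.

## Appendix A

Constants $c,C>0$ may change between occurrences. In Sections A.1–A.3 and A.5 they depend only on $K,L,m,\gamma$. Constants $C_1,C_2,C_3$ depend only on $K$.

### A.1. Auxiliary results

**Lemma 1.** *(a) Under A1, $P(y>0,\ |\log y-\beta_0'x|>t)\le5K/t$ for all $t>0$.*

*(b) Under A2 and A3, for all unit vectors $u,v$, all $b$ and all $r>0$,*
$$P(|u'z-b|\le r)\le Kr,\qquad P(|v'x|\le r)\le2K\sqrt r .$$

**Proof.** (a) If $Y\sim\text{Poisson}(\mu)$ with $\mu>0$, then $E(Y/\mu)=1$ and
$$E[(\mu/Y)I(Y>0)]\le2E[\mu/(Y+1)]\le2.$$
By Markov's inequality, $P(Y>0,|\log(Y/\mu)|>t/2)\le3e^{-t/2}\le3/t$. Apply this conditionally with $\mu=Ue^{\beta_0'x}$, and add $P(U>0,|\log U|>t/2)\le2K/t$.

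(b) Let $\chi$ be the identity clipped to $[-r,r]$. Integration by parts gives
$$P(|u'z-b|\le r)=E[\chi(u'z-b)\,u'S]\le Kr.$$
For the second bound we may take $r\le1/4$. Write $v=(v_0,v_1')'$. The probability is at most $Kr/\|v_1\|$, which suffices if $\|v_1\|\ge1/2$. Otherwise $|v_0|\ge1/2$, so it is also at most $P(|v_1'z|\ge1/4)\le4K\|v_1\|$. The smaller of these two bounds is at most $2K\sqrt r$. □

Sums, products and expectations of sums of squares are sums of squares, and so is every nonnegative quadratic. Also, $0\preceq F\preceq G$ implies $F^j\preceq G^j$. We use these facts without comment.

**Lemma 2.** *(a) Let $H$ be a polynomial of degree at most $j$ that is nonnegative on $[0,\infty)$. Let $F>0$ and $G\ge0$ be polynomials of degree at most two. Then $F^jH(G/F)\in\mathcal S_j$.*

*(b) If a symmetric tensor $D$ of order $2j$ has Frobenius norm at most $\tau$, then $\pm\langle D,u^{\otimes2j}\rangle\preceq\tau\|u\|^{2j}$.*

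*(c) (Diakonikolas et al., 2025.) There is a universal $C_0$ with the following property. If $X$ is centered and $(E|u'X|^i)^{1/i}\le\sigma\sqrt i\,\|u\|$ for all $u$ and all $i\ge1$, then*
$$E(u'X)^{2j}\preceq(C_0\sigma^2j)^j\|u\|^{2j}\quad\text{for all } j.$$

**Proof of (a) and (b).** The polynomial $H(t)$ is a sum of terms $g(t)^2$ and $t\,g(t)^2$ of degree at most $j$. If $g$ has degree $i$, these terms give $F^{j-2i}[F^ig(G/F)]^2$ and $GF^{j-1-2i}[F^ig(G/F)]^2$. This proves (a). For (b), view $D$ as a symmetric matrix acting on $u^{\otimes j}$. Then $\tau I\pm D$ is positive semidefinite. □

Under A2, part (c) applies with $\sigma=2K$ to the difference $\xi$ of two independent copies of $z$. It also applies to $x$ multiplied by an independent random sign, which has the same even moments as $x$.

We use two standard bounds for the clean sample, whose size is at least $n/(L+1)$ under (5). Each holds with probability at least $1-1/n$.

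- Over a class of functions bounded by 1 with VC-subgraph dimension $O(p)$, sample means differ from expectations by at most $\delta_n=C\sqrt{(p+\log n)/n}$. This follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) and the bounded differences inequality.
- Every halfspace $H$ has sample frequency at most $2P(H)+Cp\log n/n$ (Boucheron et al., 2005, Theorem 5.1).

We apply the first bound to $\{y>0\}$, to the events in Lemma 1, and to one further class in Section A.3.

Under A2, each entry of a sample moment tensor of $x$ of fixed order has mean squared error at most $C/n$. The same holds for $\xi$, averaged over all $n_0^2$ clean pairs, including those with zero counts. Hence, for fixed $\tau\in(0,1]$, all these tensors up to order $j$ are within $\tau$ of their population values in Frobenius norm, with probability at least $1-Cp^j/n$.

In Sections A.2, A.3 and A.5 we work on the intersection of these events. We take $j=d$ for Theorem 1 and $j=d+2m$ for Theorem 2. We may assume that $n/p^j$ is large, since otherwise the statements are void.

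**Lemma 3.** *Let $J$ be a set of at least $h$ observations with positive counts, and let $\beta^\circ\in\mathcal B$. Suppose that $|\log y_i-\beta'x_i|\le t$ on $J$ for both $\beta=\beta_0$ and $\beta=\beta^\circ$. Suppose also that each slab $\{|v'x|\le r\}$ with $\|v\|=1$ contains at most $(|J|-h)/L$ points of $J$. Then $\min_l\|\tilde\beta_l-\beta_0\|\le2t/r$.*

**Proof.** Assume the contrary. While at least $h$ points of $J$ remain, comparison with $\beta^\circ$ shows that the selected fit has $h$-th residual at most $t$. Every point of $J$ that it deletes then satisfies $|(\tilde\beta_l-\beta_0)'x_i|\le2t$, so all these points lie in one of the slabs. Each round therefore deletes at most $(|J|-h)/L$ points of $J$. After $L$ rounds at least $h$ points remain, so $N\ge(L+1)h$. This contradicts the definition of $h$. □

### A.2. Proof of Theorem 1

Let $I$ be the set of clean observations with $y_i>0$ and $|\log y_i-\beta_0'x_i|\le k/4$. By Lemma 1(a) this event has probability at least $3/(4K)$, so $|I|\ge n_0/(2K)$. Since $|I|\le N\le(L+1)n_0$, we get
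$$|I|^2\ge4\alpha N^2,\qquad n_0\le2KN.\tag{6}$$

Put $u=\theta-\theta_0$ and
$$R(\theta)=k^2+|I|^{-2}\sum_{e\in I^2}r_e(\theta)^2 .$$
For $e\in I^2$ we have $|r_e(\theta_0)|\le k/2$, and hence
$$(u'\xi_e)^2\preceq2r_e^2+k^2/2,\qquad r_e^2\preceq2(u'\xi_e)^2+k^2/2.\tag{7}$$

By Lemma 1(b), for each $j\in I$ and $u\ne0$, at least half of the $i\in I$ satisfy $|u'(z_i-z_j)|>\|u\|/(8K^2)$. This bounds the average of $(u'\xi_e)^2$ over $I^2$ from below. That average is also at most $4K^2$ times the average over all clean pairs, which is controlled by A2. With (7) we obtain
$$C_1^{-1}(\|u\|^2+k^2)\preceq R\preceq C_1(\|u\|^2+k^2).\tag{8}$$

The next lemma is the certificate that thin slabs contain few points.

**Lemma 4.** *For every $\nu\ge1$ there are an odd $d\ge3$, a number $\tau>0$ and an even polynomial $\varphi_d\ge0$ of degree $d-1$, depending only on $K$ and $\nu$, such that*
$$1\le\varphi_d(t)+\nu^2t^2\quad\text{for all } t.\tag{9}$$
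*Moreover, the polynomials $V_e=\|u\|^2R^{d-1}\varphi_d(u'\xi_e/\sqrt R)$ belong to $\mathcal S_d$, and*
$$n_0^{-2}\sum_{e\ \mathrm{clean}}V_e\preceq(C_2/\nu)R^d.\tag{10}$$

**Proof.** Let $\varphi(t)=(\sin(\nu t)/(\nu t))^2$. This is the characteristic function of a law on $[-2\nu,2\nu]$ with variance $2\nu^2/3$. Therefore $|\varphi^{(j)}|\le(2\nu)^j$ and $\varphi(t)\ge1-\nu^2t^2/3$.

Let $\varphi_d$ be the Taylor polynomial of $\varphi$ of order $d-2$, plus $(2\nu t)^{d-1}/(d-1)!$. Then
$$\varphi(t)\le\varphi_d(t)\le\varphi(t)+2(2\nu t)^{d-1}/(d-1)!.$$
This gives $\varphi_d\ge0$ and (9), and Lemma 2(a) gives $V_e\in\mathcal S_d$. Let $\Phi(t)=\int_0^t\varphi_d$. Since $\int_0^\infty\varphi=\pi/(2\nu)$, we have
$$\Phi(t)^2\le\nu^{-2}\big[5+2(2\nu t)^{2d}/(d!)^2\big].\tag{11}$$

Keep the polynomial $R$ fixed, and let $\xi=z-z^*$ for new independent copies $z,z^*$. Integration by parts in $z$ is justified by A2 and A3. It gives, for every $\theta$,
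$$\|u\|^2R^{d-1}E\varphi_d(u'\xi/\sqrt R)=E(XY),$$
where
$$X=R^{d/2}\,\Phi(u'\xi/\sqrt R),\qquad Y=R^{(d-1)/2}\,u'S(z).$$

Both $X$ and $Y$ are polynomials in $\theta$, because $\Phi$ and $d$ are odd. Thus $2XY\preceq\nu X^2+Y^2/\nu$. By A3 and (8), $EY^2\preceq K^2C_1R^d$. By (11), Lemma 2(a), Lemma 2(c) and (8),
$$\nu^2EX^2\preceq5R^d+\frac{2(2\nu)^{2d}}{(d!)^2}E(u'\xi)^{2d}\preceq\Big[5+\frac{2(16C_0C_1K^2\nu^2d)^d}{(d!)^2}\Big]R^d .$$
As $d!\ge(d/3)^d$, the bracket is at most 6 for large $d$. This proves the population version of (10), with constant $3+K^2C_1/2$.

The sample version differs from it by a fixed linear combination of the terms
$$\|u\|^2R^{d-1-j}\langle D_j,u^{\otimes2j}\rangle,\qquad 2j\le d-1,$$
where each $D_j$ has norm at most $\tau$. By Lemma 2(b) and (8), each term and its negative are $\preceq\tau C_1^{j+1}R^d$. Choose $\tau$ so that the total is $\preceq R^d/\nu$. □

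**Lemma 5.** *For a suitable $d=d(K,L)$, every solution of (2)–(3) satisfies at least one of the following.*

*(a) $\|\tilde E\theta-\theta_0\|\le C$.*

*(b) Some product $F$ of at most $d$ factors $r_e^2$ has $\tilde EF>0$ and $\sum_{e\in I^2}\tilde E_eF\le\alpha^2N^2\,\tilde EF$.*

**Proof.** By (8), (9) and Lemma 2(a),
$$R^d\preceq C_1\big[V_e+\nu^2(u'\xi_e)^2\|u\|^2R^{d-2}+k^2R^{d-1}\big].$$
For $e\in I^2$ and $G\in\mathcal S_{d-1}$, the inequalities (2), (3) and (7) give $\tilde E_e[(u'\xi_e)^2G]\le3k^2\tilde EG$. Taking $G=\|u\|^2R^{d-2}\preceq C_1R^{d-1}$, we obtain
$$\tilde E_eR^d\le C_1\big[\tilde EV_e+(3C_1\nu^2+1)k^2\tilde ER^{d-1}\big].$$
Sum over $I^2$, and extend the sum of the nonnegative terms $\tilde EV_e$ to all clean pairs. By (6) and (10),
$$\sum_{e\in I^2}\tilde E_eR^d\le C_3N^2\big[\nu^{-1}\tilde ER^d+\nu^2k^2\tilde ER^{d-1}\big].$$

Put $b=\nu^3k^2$. Since $t^{d-1}\le t^d+1$ for $t\ge0$, Lemma 2(a) gives $bR^{d-1}\preceq R^d+b^d$. Hence
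$$\sum_{e\in I^2}\tilde E_eR^d\le C_3N^2\nu^{-1}\big[2\tilde ER^d+b^d\big].\tag{12}$$
Take $\nu=\max(1,3C_3/\alpha^2)$ and the corresponding $d$ of Lemma 4.

Suppose first that $\tilde ER^d\le b^d$. The inequality $t\le1+t^d$ for $t\ge0$ and Lemma 2(a) give $\tilde ER\le2b$. Therefore
$$\|\tilde E\theta-\theta_0\|^2\le\tilde E\|u\|^2\le2C_1b,$$
which is (a).

Otherwise the right side of (12) is at most $\alpha^2N^2\tilde ER^d$. By its definition, $R^d$ is a nonnegative combination of products $F$ of at most $d$ factors $r_e^2$. Products with $\tilde EF=0$ also have $\tilde E_eF=0$. So at least one product satisfies (b). □

**Proof of Theorem 1.** Call a node *good* if $\sum_{e\in I^2}\omega_e\ge3\alpha N^2$. The root is good by (6). At a good node the system has a solution: let $\tilde E$ be evaluation at $\theta_0$, with $\tilde E_e=\tilde E$ for $e\in I^2$ and $\tilde E_e=0$ otherwise.

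Start at the root and, whenever the solution found satisfies (b), move to the corresponding child. By (2) and (4), each move reduces the total weight by at least $\alpha N^2$. It reduces the weight of $I^2$ by at most $\alpha^2N^2$, so every node reached in at most $1/\alpha$ moves is good. After $1/\alpha$ moves no weight would remain, which is impossible at a good node. Therefore (a) holds at some node.

For the slope $\theta$ recorded there, the bound on the sample second moments gives an $i\in I$ with $|(\theta-\theta_0)'z_i|\le C$. The corresponding candidate $\beta^\circ\in\mathcal B$ satisfies $\|\beta^\circ-\beta_0\|\le C$.

It remains to apply Lemma 3. Let $N_0$ be the number of clean positive counts, and put $\kappa=\gamma/(2L+2)$. We have $N\le N_0+\varepsilon n$ and $N_0\ge(q(1-\varepsilon)-\delta_n)n$. By (5),
$$N_0-h\ge\frac{LN_0-\varepsilon n}{L+1}-1\ge\frac{(\gamma-L\delta_n)n}{L+1}-1\ge\kappa n.\tag{13}$$

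By Lemma 1(a) and the sample second moments, there is $t\le C$ such that at most $\kappa n/2$ clean positive observations have an absolute residual larger than $t$ at $\beta_0$ or at $\beta^\circ$. Let $J$ consist of the other clean positive observations. By Lemma 1(b), there is $r\ge c$ such that every slab $\{|v'x|\le r\}$ with $\|v\|=1$ contains at most $\kappa n/(2L)$ clean points. Lemma 3 completes the proof. □

### A.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** *The target.* Let $\Lambda(t)=Ee^{-tU}$ and $c_0=e^{-2K^2}/(4K)$. By A1 and A4,
$$P(U>0,\ |\log U|\le2K^2)\ge1/(2K).\tag{14}$$
Hence $1-\Lambda(t)\ge c_0t$ on $[0,1]$. Also $1-\Lambda(t)\le Kt$ for all $t\ge0$.

Let $B_0$ be the constant of Theorem 1 for $L=1$ and $\gamma=1/(4K)$. Set
$$\rho=B_0+\log(1/c_0),\qquad s=\min\{c_0,\ e^{-16K^2\rho}/(2K^2)\}.$$
The equation $\Lambda(t_0)=e^{-s}$ has a unique solution, and the bounds on $\Lambda$ give $c_0\le s/t_0\le2K$. Define $\beta^*$ by adding $\log(s/t_0)$ to the intercept of $\beta_0$. Then $\|\beta^*-\beta_0\|\le\log(1/c_0)$, and $\beta^*=\beta_0$ if $U=1$.

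Since $\bar\beta\in\mathcal C$, Theorem 1 gives $\|\hat\beta-\beta^*\|\le C$. This suffices when $\varepsilon>1/(4K)$. From now on let $\varepsilon\le1/(4K)$. Then $\|\tilde\beta_1-\beta_0\|\le B_0$, so both $\beta_0$ and $\beta^*$ belong to $\mathcal C$.

*The population score.* Let $g(\beta)=E[\psi(y,\beta'x)x]$. Take $\beta\in\mathcal C$ and put $v=\beta^*-\beta$. The Poisson generating function gives
$$v'g(\beta)=E\Big[I(\beta'x\ge\log s)\,(v'x)\big\{\Lambda(t_0)-\Lambda(t_0e^{v'x})\big\}\Big].\tag{15}$$
The integrand is nonnegative.

Since $P(y>0\mid x)\le Ke^{\beta_0'x}$, A4 implies $P(\beta_0'x\ge-\log(2K^2))\ge1/(2K)$. By Markov's inequality, $P(|(\beta-\beta_0)'x|>16K^2\rho)\le1/(4K)$. So the indicator in (15) equals one with probability at least $1/(4K)$.

By A2 and Lemma 1(b), on a part of this event of probability at least $1/(8K)$ we have $c\|v\|\le|v'x|\le C\|v\|\le2C\rho$. By (14), the derivative of $\eta\mapsto-\Lambda(t_0e^\eta)$ is bounded away from zero for $|\eta|\le2C\rho$. Therefore
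$$v'g(\beta)\ge c\|v\|^2.\tag{16}$$

*Sampling error.* Consider the functions $\psi(y,\beta'x)I(v'x>t)$. The score is monotone in $\eta$ on $[\log s,\infty)$. Hence membership of a given point in a subgraph is determined by the signs of three affine functions of $(\beta,v,t)$. The class thus has VC-subgraph dimension $O(p)$.

For a unit vector $v$, write
$$v'x=\int_0^\infty\{I(v'x>t)-I(-v'x>t)\}\,dt.$$
Choose $t_n=C\sqrt{\log n}$ so that $P(|v'x|>t_n)\le1/n$. The range $t\le t_n$ contributes at most $2t_n\delta_n$ to the deviation of the clean sample mean of $\psi\,v'x$. The remainder is bounded by the sample and population means of $|v'x|I(|v'x|>t_n)$. By the bound for halfspaces and the Cauchy–Schwarz inequality, these are at most $C\sqrt{p\log n/n}$. So, uniformly in $\beta$, the clean sample mean of $\psi\,x$ is within $C\sqrt{p/n}\log n$ of $g(\beta)$.

*Contamination.* Take $A=(4C_0K^2m)^m+1$. By Lemma 2(b) and (c), the indicator of the clean points is feasible in Step 1. Consequently $\sum_{\rm clean}(1-w_i)\le\varepsilon n+1$. For a unit vector $v$, Hölder's inequality gives
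$$\frac1n\sum_{\rm outliers}w_i|v'x_i|+\frac1n\sum_{\rm clean}(1-w_i)|v'x_i|\le C(\varepsilon+1/n)^{1-1/(2m)}.$$
Since $|\psi|\le1$, it follows that $\|g_n\|\le C$ and
$$\sup_\beta\|g_n(\beta)-(n_0/n)g(\beta)\|\le C\Delta,\qquad\Delta=\varepsilon^{1-1/(2m)}+\sqrt{p/n}\log n.$$

*The iteration.* Let $D_j$ be the squared distance from the $j$-th iterate to $\beta^*$. Projection on $\mathcal C$ does not increase this distance. By (16),
$$D_{j+1}\le D_j-\frac2n\big(cD_j-C\Delta\sqrt{D_j}\big)+\frac C{n^2}\le\Big(1-\frac cn\Big)D_j+\frac{C\Delta^2}n .$$
After $n^2$ steps we have
$$\|\bar\beta-\beta^*\|\le C\Delta.\tag{17}$$
Step 3 adds at most $(\log n)^2/\sqrt n$. □

**Proof of Theorem 3.** By (17), $\bar\beta-\beta_0=O_P(n^{-1/2}\log n)$. By A2, the supremum of $\|x\|^3e^{\beta'x}$ over a ball around $\beta_0$ is integrable. By A3, the matrix $W=E(e^{\beta_0'x}xx')$ is nonsingular. A Taylor expansion shows that the endpoint of the Newton step is
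$$\beta_0+W^{-1}\frac1n\sum_i(y_i-e^{\beta_0'x_i})x_i+o_P(n^{-1/2}).$$
The step has length $O_P(n^{-1/2}\log n)$, so it is accepted with probability tending to one. The Central Limit Theorem gives the result. □

### A.4. Proofs of Theorems 4 and 5

An i.i.d. sample from $(1-\varepsilon')P+\varepsilon'H$ with $\varepsilon'<\varepsilon$ is, with probability tending to one, an $\varepsilon$-contaminated sample from $P$. We use this in both proofs. Let $z_{(1)}$ denote the first coordinate of $z$.

**Proof of Theorem 4.** (i) We use the classical method of overlapping contamination neighborhoods, as in He and Simpson (1993). Let $\varepsilon>Lq/(1+Lq)$, and choose $q'\in(q,1)$ with $\varepsilon>Lq'/(1+Lq')$. By B1 there is $b$ with $P(z_{(1)}>b)=q'$. For $j=1,\dots,L+1$, let $P_j$ be the Poisson model with linear predictor $jt(z_{(1)}-b)$. As $t\to\infty$, $P_j(y>0)\to q'$, so these models belong to $\mathcal M_q$ for large $t$.

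Let $\mu$ be the restriction of $P_1$ to $\{y=0,\ z_{(1)}<b\}$. Then $\mu\le P_j$ for every $j$, and the mass of $\mu$ tends to $1-q'$. The measure
$$\mu+\sum_{j=1}^{L+1}(P_j-\mu)$$
dominates every $P_j$, and its mass tends to $1+Lq'$. For large $t$, its normalization $P^*$ can therefore be written as $(1-\varepsilon')P_j+\varepsilon'H_j$ for every $j$, with $\varepsilon'<\varepsilon$.

The $L+1$ slopes are at least $t$ apart. Any list of $L$ vectors misses one of them by at least $t/2$. Under sampling from $P^*$, some $j$ is missed with probability at least $1/(L+1)$. Since $t$ is arbitrarily large, (i) follows.

(ii) By B1 and compactness of the unit sphere, $\sup_{\|v\|=1}P(|v'x|\le r)\to0$ as $r\to0$. Inequality (13) and the argument that follows it now apply with $\beta^\circ=\beta_0$. They use only this fact, Lemma 1(a) and the VC bound, all of which are uniform over the enlarged class.

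(iii) This follows from (i) and Theorems 1 and 2. □

**Proof of Theorem 5.** Take the model with zero slopes and intercept $\eta_0=\log\lambda$, where $1-e^{-\lambda}=q$. By C2, $M(\eta,\eta)\le M(\eta,\eta_0)$. Letting $\eta\to-\infty$ gives $\ell(0,-\infty)\le\ell(0,\eta_0)$. Consequently
$$D:=M(\eta_0,-\infty)-M(\eta_0,\eta_0)\le\lambda\,|\ell(1,-\infty)-\ell(1,\eta_0)|+\lambda^2 .$$
Thus $D=o(q)$, and $D=O(q^2)$ under the additional condition. By C2,
$$c_*=\min_{j\in\{0,2\}}\ \inf_{|\eta-j|\ge1/2}\{M(j,\eta)-M(j,j)\}>0 .$$
It suffices to show that $\varepsilon^*(T,q)\le2D/c_*$.

Fix $\varepsilon'\in(2D/c_*,1)$ and $B>0$, and let $0<t\le1/B$. Contaminate with fraction $\varepsilon'$, divided equally between two components:

- $z=(b,0,\dots,0)'$ with $y\sim\text{Poisson}(1)$;
- $z=(b+t,0,\dots,0)'$ with $y\sim\text{Poisson}(e^2)$.

Measure the risk of each of the three components from its own minimum. If $\|\beta-\beta_0\|\le B$, the linear predictors at the two outlying points differ by at most 1. One of them misses its target, 0 or 2, by at least $1/2$. So the total excess risk is at least $\varepsilon'c_*/2$.

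The linear predictor $2(z_{(1)}-b)/t$ fits both outlying components exactly. As $t\to0$, its total excess risk has upper limit at most $D+P(z_{(1)}\ge b)$. For large $b$ and small $t$ it is therefore smaller than $\varepsilon'c_*/2$. By the uniform Law of Large Numbers on the ball $\|\beta-\beta_0\|\le B$, the estimator lies outside this ball with probability tending to one. Since $B$ is arbitrary, the result follows. □

For the MT-estimator, $\ell(y,\eta)=\varrho(\sqrt y-\mu(e^\eta))$. Here $\mu(\lambda)$ is the unique minimizer of $E\varrho(\sqrt y-\cdot)$ under $\text{Poisson}(\lambda)$, and it is continuous and strictly increasing. This gives C1 and C2. Comparing $\mu(\lambda)$ with 0, and using that $\varrho$ is bounded and Lipschitz, we get
$$e^{-\lambda}\varrho(\mu(\lambda))\le C\lambda\min(1,|\mu(\lambda)|).$$
Hence $\mu(\lambda)\to0$ as $\lambda\to0$. Since $\varrho(t)\ge ct^2$ near zero, $\mu(\lambda)=O(\lambda)$. The additional condition of Theorem 5 follows.

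### A.5. Proof of Theorem 6

The tree has at most $n^C$ nodes, and each system (2)–(3) has size at most $n^C$. Suppose that its feasible set, within $\{\tilde E1=1\}$, contains a ball of radius $(n\Gamma)^{-C}$ whose center has norm at most $(n\Gamma)^C$. Then the ellipsoid method finds an exactly feasible point in $n^{C'}\log\Gamma$ operations (Grötschel et al., 1988). We abandon a node when this budget is exhausted. The proof of Theorem 1 uses only good nodes, so it suffices to find such a ball at each of them.

By Lemma 1(b), some $i\in I$ has $|\beta_0'x_i|\ge c\|\beta_0\|$. Hence $\|\beta_0\|\le C\Gamma$. Let $\tilde E$ be expectation under the uniform law on the cube with center $\theta_0$ and side $(n\Gamma)^{-2}$. On this cube, $r_e^2\le k^2$ for $e\in I^2$, and $r_e^2\le(n\Gamma)^C$ for all $e$. Put $\tilde E_e=\tilde E/2$ for $e\in I^2$, and $\tilde E_e=(n\Gamma)^{-C}\tilde E$ otherwise.

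At a good node, each inequality in (2)–(3) then holds with slack at least $(n\Gamma)^{-C}\tilde EG$. The orthonormal product Legendre polynomials of degree at most $d$ for this cube have monomial coefficients bounded by a power of $n\Gamma$. So the smallest eigenvalue of the moment matrix of $\tilde E$ is at least an inverse power of $n\Gamma$. All moments, and all coefficients of the system, are bounded by a power of $n\Gamma$. This gives the required ball.

In Step 1 of Section 2.4, take as variables $w$ and a Gram matrix of the sum of squares, in the basis of monomials of degree $m$. The polynomial $\|v\|^{2m}$ has a Gram matrix with all eigenvalues at least 1. So $w_i=(n\Gamma)^{-C}$ gives a strictly feasible point with inverse polynomial slack. Integrating against the standard normal law bounds the trace of every feasible Gram matrix by $n^C$. The ellipsoid method therefore maximizes $\sum_iw_i$ to within 1 in the stated time. All other steps use at most $n^C$ operations. □
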